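# Minimal Multiple Generalization in Parallel for Constant-Depth Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The k-minimal multiple generalization (k-mmg) of Arimura, Shinohara and Otsuki is computed by refining descriptions one step at a time. We show that this process can be parallelized when matching is a constant-depth Boolean test on a polynomial list of refinement steps.

The main theorem concerns any family of sets that is closed under subsets and decided by a circuit of size $n$ and depth $h$, with unbounded fan-in and negations. A randomized algorithm finds a maximal member in time $(\log n)^{O(h)}$ with $n^{O(1)}$ processors. The proof rests on a switching lemma for the random greedy process. For algorithms that only query the family, the exponent must grow linearly with $h$.

For fixed $k$, we deduce that unions of at most $k$ languages from either of two classes are identifiable from positive data, with consistent and conservative updates in randomized NC. One class consists of tuple patterns matched against complex objects with nested sets of fixed depth. The other consists of substring patterns with any number of one-letter variables, over an alphabet in which some letter is never a constant.

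## 1 Introduction

A $k$-mmg of a sample is a most specific cover of the sample by at most $k$ descriptions. Arimura, Shinohara and Otsuki [ASO93] designed a polynomial time algorithm for this problem in an abstract setting, and used it to learn unions of pattern languages.

They also proved NC-learnability for unions of regular patterns with a bounded number of variables. There an example has only polynomially many generalizations, so enumeration works as well. When an example has exponentially many generalizations, their algorithm follows a long chain of refinements, each depending on the previous ones. Complex database objects are among their intended applications, but objects with sets lie outside their efficient systems.

In this paper, we give a general method for following such chains in parallel. The refinement steps that keep a sample covered form a family of sets closed under subsets, and we need a maximal member. We prove that **if such a family is decided by a circuit of size $n$ and depth $h$, then a maximal member can be found in randomized time $(\log n)^{O(h)}$ with polynomially many processors** (Theorem 6). Thus search is in RNC whenever the test is in $\mathrm{AC}^0$. Taking unions of descriptions adds only a constant to the depth, so the theorem applies to multiple generalization.

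For a family on $N$ elements given by an oracle, Karp, Upfal and Wigderson [KUW88] proved that $O(\sqrt N)$ rounds suffice and that polynomially many are necessary. When the excluded sets are given by an OR of ANDs of variables, the task is the hypergraph maximal independent set problem of [KR90]. That problem is in RNC for fixed edge size [BL90, Kel92]. For general hypergraphs of size $n$, the best published bound known to us is $\exp(O(\log n/\log\log n))$ [Har19], improving on [BGHS14].

Our concern is arbitrary depth, which the applications need. Already at depth three there may be exponentially many minimal excluded sets, each of linear size, and we know no earlier bound better than that of [KUW88]. In learning theory, Erlebach et al. [ERS97] gave a parallel algorithm for a single one-variable pattern.

The main tool is a switching lemma for the random greedy process. Håstad's lemma [Hås86] simplifies circuits under independent random restrictions. The set accepted by a greedy process is far from independent, but we show that a comparable simplification holds for it. Several ingredients have precedents:

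- Growing windows of a random order were used for graphs in [BFS12].
- Our insertion argument is related to Razborov's encoding proof [Raz95].
- Kelsen [Kel92] argued that a large degree must have been large for a long time.
- The last stage of our algorithm is a local evaluation in the style of [NO08].

Our algorithms are randomized. For regular patterns with unboundedly many variables, we obtain only a partial result, for one pattern and examples of nearly equal length.

Section 2 fixes the models of computation and inference. Section 3 recalls multiple generalization and states our condition on matching. Section 4 proves the switching lemma, and Section 5 proves the main theorem and a lower bound. Section 6 gives the parallel $k$-mmg algorithm, and Section 7 applies it.

## 2 Parallel computation and identification in the limit

A *circuit* has AND and OR gates of unbounded fan-in, and any wire may be negated. Its *size* counts inputs, gates and wires. Its *depth* is the largest number of gates on a path. We identify a subset of a finite set $V$ with its indicator vector.

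An *independence system* on $V$ is a nonempty family $\mathcal I$ of subsets of $V$ that is closed under subsets. Its members are *independent*. A circuit $C$ *decides* $\mathcal I$ if $\mathcal I=\{J \mid C(J)=0\}$.

An *RNC algorithm* is a randomized PRAM algorithm with polynomially many processors and polylogarithmic time. We require that it either output a correct answer or report failure, the latter with probability at most $1/2$. Repetition gives polylogarithmic expected time.

A learner reads an enumeration of an unknown language and makes a guess after each example. It *identifies* the language if its guesses converge to a description of it. It is *consistent* if each guess covers the examples seen so far, and *conservative* if it keeps every guess that still covers them. A class is *RNC-identifiable* if a consistent and conservative learner identifies each member with probability one, computing each guess from the current sample and the previous guess by repeating an RNC algorithm.

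A class $\mathcal L$ has *finite thickness* if each example belongs to finitely many members. Let $\mathcal L^k$ be the class of unions of at most $k$ members.

**Lemma 1 ([Ang80, Wri89, MSW91])** *Let $\mathcal L$ have finite thickness. Suppose a learner keeps its guess while it covers the sample, and otherwise guesses any minimal member of $\mathcal L^k$ containing the sample. Then it identifies every member of $\mathcal L^k$.*

*Proof.* By [Wri89, MSW91], $\mathcal L^k$ has finite elasticity: there are no infinite sequences with $w_0,\dots,w_{i-1}\in L_i$ and $w_i\notin L_i$ for all $i\ge1$. So the guesses converge. The last guess contains the target and is minimal for a subset of the target, so it equals the target. □

## 3 Generalization and multiple generalization

We use the following form of the framework of [ASO93]. It does not require examples to be descriptions.

**Definition 1** A *generalization system* is a partially ordered set $(D,\le)$ of descriptions with a language $L(p)$ for each $p\in D$, such that $q\le p$ implies $L(q)\subseteq L(p)$. It has a greatest element $\top$, whose language contains all examples.

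A *sample* $S$ is a nonempty finite set of examples. If $S\subseteq L(p)$, then $p$ *covers* $S$. A minimal such $p$ is a *minimal common generalization* (mcg) of $S$.

For finite $P,Q\subseteq D$, let $L(P)=\bigcup_{p\in P}L(p)$. Write $Q\sqsubseteq P$ if each member of $Q$ is below some member of $P$.

**Definition 2** Let $P$ cover $S$, that is, $S\subseteq L(P)$. The *private examples* of $p\in P$ form the set $S|p=S\setminus L(P\setminus\{p\})$.

- $P$ is *reduced* if every $S|p$ is nonempty.
- $P$ is in *normal form* if every $p\in P$ is an mcg of $S|p$.
- $P$ is a *$k$-mmg* of $S$ if $|P|\le k$ and every cover $Q\sqsubseteq P$ with $|Q|\le k$ satisfies $P\sqsubseteq Q$.

The next lemma is the division principle of [ASO93].

**Lemma 2** *Let $P$ be a reduced cover of $S$ with $|P|\le k$. If $P$ is not a $k$-mmg, then for some $p\in P$, the set $S|p$ is covered by at most $k-|P|+1$ descriptions strictly below $p$.*

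*Proof.* Take a cover $Q\sqsubseteq P$ with $|Q|\le k$ and $P\not\sqsubseteq Q$. Assign each $q\in Q$ to a member of $P$ above it, and let $Q_p$ be the set assigned to $p$. A description assigned to another member covers nothing in $S|p$. Hence $Q_p$ covers $S|p$ and is nonempty, and so $|Q_p|\le k-|P|+1$ for every $p$. Some $p$ is below no member of $Q$. For this $p$, all members of $Q_p$ are strictly below $p$. □

**Condition 1 (Compactness for $k$)** If $L(p)\subseteq L(q_1)\cup\dots\cup L(q_k)$, then $p\le q_i$ for some $i$.

Under Condition 1, $\sqsubseteq$ agrees with containment on sets of at most $k$ descriptions. A $k$-mmg then defines a minimal union containing the sample.

Our condition on matching describes the refinements of $p$ by sets of elementary steps. We write $J+f$ for $J\cup\{f\}$.

**Definition 3** Let $p$ cover at least one example of $S$. A *chart* of $p$ over $S$ consists of:

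- a finite set $F$ of *features*;
- for each $w\in S$, a possibly empty family $\mathcal A_w$ of subsets of $F$, closed under subsets;
- for each $J\in\mathcal A=\bigcup_w\mathcal A_w$, a description $p[J]\le p$.

We require $\emptyset\in\mathcal A$, $p[\emptyset]=p$, and the following for all $J\in\mathcal A$.

(C1) For $w\in S$, we have $w\in L(p[J])$ iff $J\in\mathcal A_w$.

(C2) Suppose $q<p[J]$ and $S\cap L(q)\neq\emptyset$. Then there is $f\in F\setminus J$ such that $J+f\in\mathcal A_w$ for all $w\in S\cap L(q)$, and $p[J+f]<p[J]$.

**Condition 2 (Constant-depth matching)** Membership in $L(p)$ is decidable in NC. Given $p$ and $S$, one can compute in NC the features of a chart and, for each $w\in S$, a circuit testing membership in $\mathcal A_w$. The depth of these circuits is bounded by a constant. Given also $J\in\mathcal A$, one can compute $p[J]$ in NC.

A chart has polynomially many features, but it may describe exponentially many refinements.

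## 4 A switching lemma for the greedy process

In this section, $\mathcal I$ is an arbitrary independence system on $V$. Nothing is assumed about its complexity. Fix an integer $d\ge8$ with $|V|<2^d$.

Each $v\in V$ has an independent *arrival time* $T_v$, exponentially distributed with mean one. The greedy process examines the elements as they arrive. It accepts an element if the accepted set remains independent. Let $I(t)$ be the set accepted by time $t$.

**Lemma 3** *Let $A\in\mathcal I$ and $t>0$.*

1. *If $u\in A$ and $0<\delta<1$, then $\Pr[T_u>(1-\delta)t\mid I(t)=A]\le\delta$.*
2. *If $v\notin A$, then $\Pr[T_v\le t\mid I(t)=A]\le t$.*
3. *Suppose $I(t)=A$, $Y\cap A=\emptyset$ and $A\cup Y\in\mathcal I$. Then $T_v>t$ for all $v\in Y$. If these times are changed to any values at most $t$, then $I(t)$ becomes $A\cup Y$.*

*Proof.* By induction on the order of arrival, $I(t)=A$ holds exactly when

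- $T_u\le t$ for all $u\in A$, and
- $\{u\in A\mid T_u<T_v\}+v\notin\mathcal I$ for every $v\notin A$ with $T_v\le t$.

Part 3 follows by applying this description to $A$ and to $A\cup Y$.

The two conditions are preserved when $T_u$ decreases for $u\in A$, and when $T_v$ increases for $v\notin A$. Fix all times but one. The conditioning then confines $T_u$ to an interval $(0,b)$ with $b\le t$, or $T_v$ to an interval $(b,\infty)$. Part 1 follows because the exponential density is decreasing. Part 2 follows from memorylessness. □

A *term* $\tau$ is a pair of disjoint subsets $\tau^+,\tau^-$ of $V$. It is true on $B$ if $\tau^+\subseteq B$ and $\tau^-\cap B=\emptyset$. A *$d$-DNF* is an ordered disjunction of terms with $|\tau^+|+|\tau^-|\le d$.

**Definition 4** A *trigger* of a $d$-DNF $g$ at $A\in\mathcal I$ is a nonempty set $Y\subseteq V\setminus A$ such that

$$A\cup Y\in\mathcal I,\qquad g(A\cup Y)=1,\qquad g(A\cup Y')=0\ \text{ for all }Y'\subsetneq Y.$$

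Let $\Phi(g,A,z)$ be the sum of $z^{|Y|}$ over all triggers $Y$ of $g$ at $A$.

Deleting an element outside $\tau^+$ cannot make $\tau$ false. Therefore

$$Y\subseteq\tau^+\quad\text{for every trigger $Y$ at $A$ and every term $\tau$ true on $A\cup Y$.}\tag{1}$$

In particular, $|Y|\le d$. Put

$$\gamma(t)=\frac{\min\{t,\ 1/(8d)\}}{2^{10}d^5}.$$

**Lemma 4** *For every $d$-DNF $g$ and every $t>0$,*

$$\Pr\big[\Phi(g,I(t),\gamma(t))\ge1\big]\le2^{-d^2-d}.$$

*Proof.* Let $\delta=1/(8d)$. If $t>\delta$, condition on the arrivals up to time $t-\delta$, and let $A_0=I(t-\delta)$. What follows is the greedy process on the remaining elements, in the system $\{J\mid A_0\cup J\in\mathcal I\}$. The formula $g$ restricts to a $d$-DNF, and Lemma 3(3) shows that its triggers at time $t$ are unchanged. So we may assume $t\le\delta$.

Set

$$\ell=2d^2,\qquad \eta=\delta t/\ell,\qquad \theta=\eta/(4d),\qquad s_i=(1-\delta)t+i\eta\quad(0\le i\le\ell).$$

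Then $s_\ell=t$ and $\delta\theta=2\gamma(t)$.

We first remove the negations. Independently of everything else, color each element red with probability $\delta$, and blue otherwise. Call a term $\tau$ of $g$ *safe* if every element of $\tau^-$ is blue and arrives after time $t$. Let $g'$ be the monotone $d$-DNF formed by the sets $\tau^+$ of the safe terms. Then

$$g'(B)\le g(B)\quad\text{if each element of $B$ is red or has arrived by time $t$.}\tag{2}$$

Let $\Psi_i$ be the sum of $\theta^{|Y|}$ over the triggers $Y$ of $g'$ at $I(s_i)$ that are entirely red. Let $E$ be the event that $\Psi_i\ge1$ for all $i=1,\dots,\ell$.

*Claim 1.* $\Pr[E]\le3^{-\ell}$.

Let $\mathcal F_i$ record the colors, all blue times, and the red arrivals up to time $s_i$. Then $\mathcal F_0$ determines $g'$, and $\mathcal F_i$ determines $\Psi_i$. In this paragraph and the next, probabilities are conditional on $\mathcal F_{i-1}$.

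Let $Y$ be a red trigger of $g'$ at $A$. We have

$$\Pr[I(s_i)=A\cup Y]\ \ge\ \eta^{|Y|}\Pr[I(s_i)=A].\tag{3}$$

Indeed, by Lemma 3(3), the right side vanishes if an element of $Y$ has arrived by time $s_{i-1}$. Otherwise, $I(s_i)=A$ is the intersection of two independent events: no element of $Y$ arrives by time $s_i$, and an event about the other times. Replace the first by the event that all of $Y$ arrives in $(s_{i-1},s_i]$. This gives $I(s_i)=A\cup Y$, and multiplies the probability by $(e^\eta-1)^{|Y|}\ge\eta^{|Y|}$.

Summing (3) over $A$ and $Y$, and writing $B=A\cup Y$, we obtain

$$\mathrm E[\Psi_i]\le\sum_B\Pr[I(s_i)=B]\sum_Y(4d)^{-|Y|},$$

where $Y\subseteq B$ ranges over the sets that are triggers of $g'$ at $B\setminus Y$. By (1), all these sets lie in one term true on $B$. The inner sum is thus at most $(1+1/(4d))^d-1<1/3$.

Markov's inequality gives $\Pr[\Psi_i\ge1\mid\mathcal F_{i-1}]\le1/3$ for each $i$, and the claim follows.

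*Claim 2.* If $A\in\mathcal I$ and $\Phi(g,A,\gamma(t))\ge1$, then $\Pr[E\mid I(t)=A]\ge\delta^d/4$.

Condition on $I(t)=A$, and put $\varphi=\Phi(g,A,\delta\theta)$. Triggers are nonempty, so $\varphi\ge2$. For each trigger $Y$ of $g$ at $A$, fix a term $\tau_Y$ true on $A\cup Y$. Call $Y$ *intact* if

- $Y$ is red,
- $\tau_Y$ is safe, and
- every element of $\tau_Y^+\setminus Y$ arrives by time $s_0$.

The requirements on colors hold with probability at least $\delta^{|Y|}(1-\delta)^d\ge\frac78\delta^{|Y|}$. We have $\tau_Y^+\setminus Y\subseteq A$ and $\tau_Y^-\cap A=\emptyset$. By Lemma 3(1) and (2), the requirements on times therefore fail with probability at most $d\delta=1/8$. Colors and times are independent, so $Y$ is intact with probability at least $\frac34\delta^{|Y|}$.

An intact $Y$ is a red trigger of $g'$ at every $I(s_i)$. The set $I(s_i)\cup Y\subseteq A\cup Y$ is independent and contains $\tau_Y^+$. For $Y'\subsetneq Y$, monotonicity and (2) give

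$$g'(I(s_i)\cup Y')\le g'(A\cup Y')\le g(A\cup Y')=0.$$

Let $W$ be the sum of $\theta^{|Y|}$ over the intact triggers. Then $\Psi_i\ge W$ for every $i$. Moreover, $\mathrm E[W]\ge\frac34\varphi$, and always $W\le\Phi(g,A,\theta)\le\delta^{-d}\varphi$. Hence $\Pr[W\ge\varphi/2]\ge\delta^d/4$. Since $\varphi/2\ge1$, the claim follows.

By the two claims, the probability in the lemma is at most $4(8d)^d\,3^{-2d^2}$. This is at most $2^{-d^2-d}$ for $d\ge8$. □

We now build a decision tree for $g$. Let $A\in\mathcal I$ and $R\subseteq V\setminus A$. A decision tree on the variables $R$ is *valid for $g$ on $(A,R)$* if it outputs $g(A\cup J)$ for every $J\subseteq R$ with $A\cup J\in\mathcal I$. On other inputs it may output anything.

Write $g_X(B)=g(B\cup X)$, which is again a $d$-DNF. In Algorithm 1, $X$ and $Z$ are the variables already answered by 1 and by 0.

**Algorithm 1:** Building a decision tree for $g$ on $(A,R)$

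```
procedure TREE(X, Z)
begin
  if g(A ∪ X) = 1 then
    Let τ be the first term true on A ∪ X;
    Set Y = (τ⁻ ∩ R) \ Z;
    if Y is empty then return the leaf 1;
  else
    if g_X has no trigger at A inside R \ Z then return the leaf 0;
    Let Y be such a trigger;
  end if;
  Query all variables of Y;
  For each X' ⊆ Y, attach TREE(X ∪ X', Z ∪ (Y \ X'));
end;
```

To find the trigger, consider the sets $Y=\tau^+\setminus(A\cup X)$ for terms with $\tau^-\cap(A\cup X)=\emptyset$. Keep those with $Y\subseteq R\setminus Z$ and $A\cup Y\in\mathcal I$. Every trigger inside $R\setminus Z$ is one of these sets, and each of these sets contains a trigger. We take the first one of smallest size. Thus a node needs one independence test per term, and the tests can run in parallel.

**Theorem 5 (Switching lemma)** *Let $g$ be a $d$-DNF and $t>0$. Let $A=I(t)$, and let $R$ be the set of elements arriving in $(t,\ t+\gamma(t)/8]$. Then $\mathrm{TREE}(\emptyset,\emptyset)$ is valid for $g$ on $(A,R)$, and its depth exceeds $d$ with probability at most $2^{1-d}$.*

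*Proof.* Suppose $J\subseteq R$ with $A\cup J\in\mathcal I$ reaches a leaf $(X,Z)$. At a leaf 1, we have $\tau^-\cap R\subseteq Z$, so $\tau$ is true on $A\cup J$. At a leaf 0, suppose $g(A\cup J)=1$. A minimal $Y\subseteq J\setminus X$ with $g_X(A\cup Y)=1$ is then a trigger inside $R\setminus Z$, a contradiction. So the tree is valid.

Write $\gamma=\gamma(t)$. There are at most $2^{d^2}$ sets $X\subseteq V$ with $|X|\le d$. By Lemma 4, except with probability $2^{-d}$, all of them satisfy $\Phi(g_X,A,\gamma)<1$. Condition on a history up to time $t$ for which this holds.

Define a family $\mathcal Y(X)$ as follows. If $g(A\cup X)=0$, it consists of the triggers of $g_X$ at $A$. Otherwise it consists of the nonempty subsets of $\tau^-$, where $\tau$ is the first term true on $A\cup X$. This family does not depend on $R$. Since $(1+\gamma)^d-1<1$, in both cases

$$\sum_{Y\in\mathcal Y(X)}\gamma^{|Y|}\le1\qquad(|X|\le d).\tag{4}$$

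If the depth exceeds $d$, there are disjoint sets $Y_1,\dots,Y_m\subseteq R$ and subsets $X_i\subseteq Y_i$ with

$$Y_i\in\mathcal Y(X_1\cup\dots\cup X_{i-1}),\qquad \sum_{i<m}|Y_i|\le d<\sum_{i\le m}|Y_i|.$$

A given such sequence lies in $R$ with probability at most

$$\prod_i(\gamma/8)^{|Y_i|}\le2^{-d}\prod_i(\gamma/4)^{|Y_i|}.$$

Sum the last product over $(Y_m,X_m)$, then over $(Y_{m-1},X_{m-1})$, and so on. By (4), each step contributes a factor at most $\sum_Y2^{|Y|}(\gamma/4)^{|Y|}\le1/2$. The total probability is at most $2^{-d}\sum_{m\ge1}2^{-m}=2^{-d}$. □

## 5 Finding a maximal set in parallel

**Theorem 6** *Given a circuit $C$ of size $n$ and depth $h\ge1$ that decides an independence system, a randomized algorithm finds a maximal independent set in time $(\log n)^{O(h)}$ with $n^{O(1)}$ processors. It reports failure with probability at most $1/n$, and is otherwise correct. The implied constants are absolute.*

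*Proof.* Inputs below a fixed size are handled sequentially. Put $d=\lceil6\log_2n\rceil$.

For each $v\in V$, let $C_v$ be a copy of $C$ with the input $v$ fixed to 1. If $A$ is the currently accepted set, the greedy process accepts $v$ exactly when $C_v(A)=0$. We simplify all these copies together, one layer at a time. They have at most $n^2$ gates in all.

A call $\mathrm{GREEDY}(j,A,R)$ runs the greedy process on $R$ in a uniformly random order, starting from the accepted set $A$. It maintains the following invariant.

> Every gate of depth at most $j$ has a decision tree of depth at most $d$ that is valid for the gate's function on $(A,R)$.

Inputs have depth zero and need at most one query. So the first call is $\mathrm{GREEDY}(0,\emptyset,V)$.

Each call draws fresh arrival times for $R$ and divides time into *windows*.

- For $j<h$, the endpoints are $t_1=4^{-d}$ and $t_{i+1}=t_i+\gamma(t_i)/8$, continued until $2d$ is passed. There are $O(d^7)$ windows.
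- For $j=h$, we divide $(0,2d]$ into $16d^2$ windows of length $1/(8d)$.

The call fails if some time lies outside its windows. This has probability at most $2^{1-d}$.

**Algorithm 2:** Simulating the greedy process

```
procedure GREEDY(j, A, R)
begin
  Draw fresh arrival times for R;
  for each nonempty window R', in order of time, do
    if j < h then
      Build trees on (A, R') for the gates of depth j + 1;
      Restrict the trees of the lower gates to (A, R');
      Set A = GREEDY(j + 1, A, R');
    else
      Decide all v in R' in parallel by local evaluation;
      Add the accepted elements to A;
    end if;
  end for;
  return A;
end;
```

*The levels $j<h$.* Let $(A,R)$ be the arguments at the start of the call. We apply Section 4 to the system $\{J\subseteq R\mid A\cup J\in\mathcal I\}$.

On this system, an OR gate of depth $j+1$ agrees with a $d$-DNF. Its terms are the paths of its children's trees that make an incoming wire true. In the same way, the negation of an AND gate agrees with a $d$-DNF. Each DNF has at most $n2^d$ terms, and is fixed before the call draws its times.

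For each window, we apply Algorithm 1 to these DNFs, using $C$ for the independence tests. We report failure if a path would exceed $d$ queries. Trees of lower gates are restricted by setting each variable outside the window to 1 if it has been accepted, and to 0 otherwise. This establishes the invariant for the recursive call.

The recursive call reorders its window uniformly at random. This does not change the law of the process, because given the windows, the original times also induce independent uniform orders inside them. Thus Theorem 5 applies, and each gate causes failure in each window with probability at most $2^{1-d}$.

*The level $j=h$.* The output of $C_v$ now has a valid tree $D_v$. To decide an element $v$ of the current window, walk down $D_v$, answering a query $u$ as follows.

- If $u$ arrived in an earlier window, use its known status.
- If $u$ is in the current window and $T_u<T_v$, decide $u$ recursively, reusing the answer if this evaluation has already decided it.
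- Otherwise answer 0.

These answers describe the set accepted before $v$, which is independent. By validity and induction on time, the decision is correct. We report failure if the evaluation started at $v$ attempts to decide more than $d$ distinct elements.

Condition on the earlier windows and on $T_v$, and reveal each remaining time only when it is first queried. Each newly revealed time lies in the current window with probability at most $1/(8d)$. Before a $(d+1)$st element is attempted, at most $d^2$ queries are made, and at least $d$ of the revealed times must lie in the window. The probability of this is at most

$$\binom{d^2}{d}(8d)^{-d}\le(e/8)^d\le2^{-d}.$$

*Correctness and cost.* A run that does not fail carries out the greedy process for some order of $V$. Its output is therefore a maximal independent set.

The calls at one level have disjoint nonempty sets $R$, so there are at most $n(h+1)\le2n^2$ calls. The total failure probability is $O(d^7n^42^{-d})=o(1/n)$. We use only the window containing each time and, at the last level, the order of the times. Using $O(\log n)$ random bits per time reproduces these data within total variation distance $n^{-2}$.

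At most $(O(d^7))^h\cdot O(d^2)$ windows are processed in succession. A tree has at most $2^d=n^{O(1)}$ leaves and is built in at most $d+1$ parallel stages. Each window takes time $h\,d^{O(1)}$ with $n^{O(1)}$ processors. This gives the stated bounds. □

In particular, the time is $n^{o(1)}$ whenever $h=o(\log n/\log\log n)$.

Next we consider algorithms that know $V$, $n$ and $h$ but cannot inspect the circuit. In each round, such an algorithm asks whether each of a batch of sets is independent. Computation between rounds is free. In this model the form of the exponent is optimal.

**Theorem 7** *Consider independence systems decided by circuits of size at most $n$ and depth at most $h$, and allow $n^{O(\log n)}$ questions per round.*

1. *$(\log n)^{O(h)}$ rounds suffice to find a maximal independent set with probability at least $1-1/n$.*
2. *For every sufficiently large fixed $h$, success probability $1/2$ requires $(\log n)^{\Omega(h)}$ rounds as $n\to\infty$.*

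*Proof.* (1) The windows of Algorithm 2 depend only on $n$, $h$ and the random times. Use the same windows without building any trees. With probability at least $1-1/n$, the trees $D_v$ exist in every call $(h,A,R)$.

Let $J\subseteq R$ be minimal with $A\cup J\notin\mathcal I$, and take $v\in J$. Then $D_v(J\setminus\{v\})=1$. Let $X$ be the set of at most $d$ variables answered by 1 on this path. We have $D_v(X)=1$, so $A\cup X+v\notin\mathcal I$. By minimality, $|J|\le d+1$. Thus one round, asking about $A\cup J$ for all $J\subseteq R$ with $|J|\le d+1$, determines the outcome of the call.

(2) We scale down the construction of [KUW88]. Fix $r\ge3$ and put $m=\lfloor\log_2n\rfloor^r$. Partition a set of $m^4$ elements uniformly at random into parts $V_1,\dots,V_m$ of size $m^3$. Call $J$ independent if $|J\cap V_i|\le im^2$ for all $i$.

This system has a circuit of size $n^{o(1)}$ and depth $O(r)$. To count the elements in a part, add $\lceil\sqrt{\log_2 n}\rceil$ numbers at a time, in $O(r)$ stages. Each addition has $o(\log n)$ input bits, so a truth table performs it in depth two. The final comparisons are done in the same way.

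Fix $V_1,\dots,V_{i-1}$ and a set $J$. The numbers $|J\cap V_j|$ for $j\ge i$ have a common mean. By Hoeffding's inequality for sampling without replacement, they are all within $m^2/4$ of it, except with probability $2me^{-m/8}$. In that case the $i$th constraint implies all later ones.

Consider a run in which round $i$ is answered using only the first $i$ constraints. For fixed coins, its questions in round $i$ depend only on $V_1,\dots,V_{i-1}$. Since $r\ge3$, a union bound shows that it agrees with the real run with probability $1-o(1)$.

After $m-2$ rounds, its output $J$ depends only on $V_1,\dots,V_{m-2}$. So $|J\cap V_{m-1}|$ and $|J\cap V_m|$ differ by at most $m^2/2$ with probability $1-o(1)$. For a maximal set they differ by $m^2$. Taking $r$ proportional to $h$ proves the claim. □

## 6 Parallel k-mmg algorithm

The normal form procedure of [ASO93] refines the members of a cover in turn, because simultaneous refinements may leave an example uncovered. Theorem 6 lets us treat all members together, however many there are.

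**Theorem 8** *Assume Condition 2. Given a sample $S$ and a cover $P$ of any cardinality, an RNC algorithm computes a reduced cover $NF(P,S)\sqsubseteq P$ in normal form, with at most $|P|$ members. If $P$ is reduced, the number of members is unchanged.*

*Proof.* Discard the members that cover no example. For each remaining $p_i$, compute a chart with features $F_i$ and families $\mathcal A_{i,w}$. Let $V$ be the disjoint union of the sets $F_i$ and of new elements $e_i$, where $e_i$ means that $p_i$ is deleted.

For $J\subseteq V$, say that $i$ *holds* $w$ if $e_i\notin J$ and $J\cap F_i\in\mathcal A_{i,w}$. Call $J$ independent if every example is held by some $i$. This is an independence system decided by a circuit of polynomial size and constant depth. Find a maximal $J$ by Theorem 6.

Suppose $e_i\notin J$, and let $S_i$ be the set of examples held by $i$ alone. It is nonempty, since otherwise $e_i$ could be added to $J$. Put $p_i'=p_i[J\cap F_i]$. By (C1), $p_i'$ covers exactly the examples held by $i$. So these descriptions form a reduced cover, with private sets $S_i$.

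If some $q<p_i'$ covered $S_i$, then (C2) would give a new feature $f\in F_i$ such that $i$ still holds all of $S_i$ under $J+f$. Every other example is held by another index. Then $J+f$ would be independent, a contradiction. So the cover is in normal form.

Finally, an index with a private example in the original cover cannot be deleted. □

By Lemma 2, the output $P'$ is a $|P'|$-mmg. To obtain a $k$-mmg, we also divide members, as in [ASO93].

For $p\in P$, take a chart of $p$ over $S$. A *division* of $p$ is a set $G$ of features with $\{f\}\in\mathcal A$ for all $f\in G$, such that the descriptions $p[\{f\}]$ together cover $S|p$, but none covers it alone.

**Algorithm 3:** Computing a $k$-mmg of $S$

```
procedure MMG(k, S)
begin
  Set P = NF({⊤}, S);
  while some p in P has a division of size at most k − |P| + 1 do
    Choose such a p and a smallest division G of p;
    Replace p in P by the descriptions p[{f}], f in G;
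    Set P = NF(P, S);
  end while;
  Output P;
end;
```

**Theorem 9** *Under Condition 2, for every fixed $k\ge1$, a $k$-mmg of a sample is computable in RNC.*

*Proof.* Suppose $P$ is reduced at the start of an iteration. Since $G$ is smallest, each new description has a private example in $S|p$. The other members keep their private examples, because the new descriptions are below $p$. So the new cover is reduced.

We have $2\le|G|\le k-|P|+1$, so the cover grows and has at most $k$ members. Theorem 8 preserves its cardinality. There are thus fewer than $k$ iterations. For fixed $k$, all candidate divisions can be tested in NC.

Suppose the output is not a $k$-mmg. Lemma 2 gives $p\in P$ and at most $k-|P|+1$ descriptions $q<p$ covering $S|p$. We may assume that each covers some example. By (C2) with $J=\emptyset$, replace each $q$ by a description $p[\{f\}]<p$ that covers $S\cap L(q)$. None of these covers $S|p$, because $p$ is an mcg of that set. The chosen features form a division, which contradicts termination. □

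**Corollary 10** *Fix $k$. If a generalization system has finite thickness and satisfies Conditions 1 and 2, then the class of unions of at most $k$ of its languages is RNC-identifiable.*

*Proof.* Test the previous guess in NC. If it misses an example, compute a $k$-mmg by Theorem 9. By Condition 1 it defines a minimal union. Lemma 1 applies whichever $k$-mmg the random choices produce. □

## 7 Complex objects and pattern languages

We model a *complex object* [BK89] as a finite rooted tree whose edges are labeled by attribute names or atomic values. Several children with the same label represent a set-valued attribute.

A *tuple pattern* is an object in which siblings have distinct labels. We identify it with its prefix-closed set of label sequences, and put $q\le p$ iff $p\subseteq q$. An object $w$ belongs to $L(p)$ if there is a homomorphism from $p$ to $w$ preserving the root and the labels. Thus sets may occur at every level of the examples, while the descriptions contain none.

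For example, consider

$$w_1=[\,r:\{[a,b],[b,c]\}\,],\qquad w_2=[\,r:\{[a,c],[b]\}\,].$$

The sample $\{w_1,w_2\}$ has three mcgs, namely $[r:[a]]$, $[r:[b]]$ and $[r:[c]]$. So a least generalization need not exist.

**Theorem 11** *Fix $k$ and $h$. Over complex objects of depth at most $h$, the class of unions of at most $k$ tuple pattern languages is RNC-identifiable.*

*Proof.* If $w\in L(p)$, every label sequence of $p$ occurs in $w$. This gives finite thickness. Each pattern $p$ is itself an object in $L(p)$, and $p\in L(q)$ iff $p\le q$. This gives Condition 1.

For Condition 2, let $F$ be the set of label sequences that occur in $S$ but not in $p$. Let $p[J]$ be the prefix closure of $p\cup J$, and put $\mathcal A_w=\{J\mid w\in L(p[J])\}$. Then (C1) holds by definition. For (C2), choose any $f\in q\setminus p[J]$. It belongs to $F$ because $q$ covers an example, and $q\le p[J+f]<p[J]$.

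Let $x$ be a node of $w$ with label sequence $\alpha$. Let $M_x$ assert that the part of $p[J]$ below $\alpha$ maps into the subtree at $x$. Then

$$M_x=\bigwedge_{a:\ \alpha a\in F\cup p}\Big([\alpha a\notin p[J]]\ \vee\bigvee_{x'\text{ an $a$-child of }x}M_{x'}\Big).$$

The assertion $\alpha a\notin p[J]$ is a constant or an AND of negated features. So the root gives a circuit for $\mathcal A_w$ of polynomial size and depth $O(h)$, constructible in NC. The same recursion decides membership in NC. □

We turn to strings. Let $\Sigma$ be a finite alphabet and let $\Gamma\subsetneq\Sigma$ be the set of letters allowed as constants. A *substring pattern* is a nonempty string over $\Gamma\cup\{?\}$. Each $?$ is a distinct variable standing for one letter of $\Sigma$, and their number is not bounded.

The language $L(p)$ consists of the strings having a factor that matches $p$. Put $q\le p$ if $p$ matches a factor of $q$, where a constant matches only itself and $?$ matches any symbol. The greatest pattern is $?$.

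**Theorem 12** *For fixed $k$ and $\Gamma\subsetneq\Sigma$, the class of unions of at most $k$ substring pattern languages is RNC-identifiable.*

*Proof.* A pattern covering $w$ has length at most $|w|$, which gives finite thickness. Replace every $?$ in $p$ by a letter of $\Sigma\setminus\Gamma$. The result belongs to $L(p)$, and it belongs to $L(q)$ only if $p\le q$. This gives Condition 1.

Membership is in NC, by trying all factors. Let $N$ be the greatest length of an example. Regard $p$ as a set of pairs (position, symbol), with positions $1,\dots,|p|$. Let $F$ consist of the pairs $(i,a)$ with $|i|\le N$ and $a\in\Gamma\cup\{?\}$.

Put $J$ in $\mathcal A_w$ if there is a shift $s$ such that every $(i,a)\in p\cup J$ satisfies

$$1\le i+s\le|w|,\qquad a\in\{?,\ w[i+s]\}.$$

This is an OR over shifts of ANDs of negated features. For $J\in\mathcal A$, let $p[J]$ occupy the least interval containing the positions of $p\cup J$. It has the constants prescribed by $p\cup J$ and has $?$ elsewhere. Then (C1) holds.

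For (C2), align $q$ with $p[J]$ at a factor where $p[J]$ matches. Either $q$ extends beyond the interval at an adjacent position $i$, or it has a constant $a$ at a position $i$ where $p[J]$ has $?$. Take $f=(i,?)$ or $f=(i,a)$ accordingly. Since $q$ covers an example and includes position 1, we have $|i|\le N$. Every example covered by $q$ admits $J+f$, and $p[J+f]<p[J]$. □

A *regular pattern* is a nonempty string of constants and distinct variables, each variable standing for a nonempty string. Patterns are taken up to renaming, and $q\le p$ means that $q$ is a substitution instance of $p$. For the class treated in [ASO93], we can now compute normal forms without bounding the number of patterns.

**Corollary 13** *Fix $m\ge1$. For regular patterns with at most $m$ variables, any cover of any cardinality can be refined in RNC to a reduced cover in normal form.*

*Proof.* A generalization of a string or pattern is obtained by replacing at most $m$ disjoint factors with variables. So membership, the order, and the set $F$ of patterns $q<p$ covering some example are all computable in NC.

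Put $J\subseteq F$ in $\mathcal A_w$ if $J$ is a chain and every member of $J+p$ covers $w$. This is a test of depth two. Let $p[J]$ be the least member of $J+p$. Then (C1) holds, and (C2) holds with $f=q$. Apply Theorem 8. □

Finally, we drop the bound on the number of variables, using Theorem 6 with growing depth.

**Theorem 14** *Let $S$ be a sample of total length $n$ whose strings differ in length by at most $\Delta$. An mcg of $S$ among all regular patterns can be found in randomized time $(\log n)^{O(\log(\Delta+2))}$ with $n^{O(1)}$ processors.*

*Proof.* As in Shinohara's algorithm [Shi82], take a shortest $w\in S$. For a set $J$ of positions, let $p[J]$ keep the letters of $w$ in $J$ and have distinct variables elsewhere. The sets $J$ for which $p[J]$ covers $S$ form an independence system. Any regular refinement of $p[J]$ covering $w$ has length $|w|$, so it equals $p[J']$ for some $J'\supseteq J$. Hence a maximal $J$ gives an mcg.

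For $u\in S$, consider pairs $(i,s)$ with $0\le i\le|w|$ and $0\le s\le|u|-|w|$. Allow two kinds of moves:

- from $(i,s)$ to $(i',s)$, where $i\le i'$, if $u[j+s]=w[j]$ for all $j\in J$ with $i<j\le i'$;
- from $(i-1,s)$ to $(i,s')$, where $s<s'$, if $i\notin J$.

Then $u\in L(p[J])$ iff $(|w|,|u|-|w|)$ is reachable from $(0,0)$ in at most $2\Delta+1$ moves. Each move is tested by an AND of negated inputs. Repeated Boolean matrix squaring gives a circuit of polynomial size and depth $O(\log(\Delta+2))$. Apply Theorem 6. □

This time is $n^{o(1)}$ when $\log\Delta=o(\log n/\log\log n)$. We do not know whether an mcg among all regular patterns can be found in RNC for arbitrary samples, or whether Theorem 6 can be derandomized.

## References

[Ang80] D. Angluin. Finding patterns common to a set of strings. *Journal of Computer and System Sciences*, Vol. 21, pp. 46–62, 1980.

[ASO93] H. Arimura, T. Shinohara, and S. Otsuki. Minimal multiple generalization for unions of pattern languages. Technical Report RIFIS-TR-CS-71, Kyushu University, 1993.

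[BFS12] G. Blelloch, J. Fineman, and J. Shun. Greedy sequential maximal independent set and matching are parallel on average. In *Proc. SPAA*, 2012. arXiv:1202.3205.

[BGHS14] I. O. Bercea, N. Goyal, D. G. Harris, and A. Srinivasan. On computing maximal independent sets of hypergraphs in parallel. In *Proc. SPAA*, 2014. arXiv:1405.1133.

[BK89] F. Bancilhon and S. Khoshafian. A calculus for complex objects. *Journal of Computer and System Sciences*, Vol. 38, pp. 326–340, 1989.

[BL90] P. Beame and M. Luby. Parallel search for maximal independence given minimal dependence. In *Proc. SODA*, pp. 212–218, 1990.

[ERS97] T. Erlebach, P. Rossmanith, H. Stadtherr, A. Steger, and T. Zeugmann. Learning one-variable pattern languages very efficiently on average, in parallel, and by asking queries. In *Proc. ALT*, 1997.

[Har19] D. G. Harris. Derandomized concentration bounds for polynomials, and hypergraph maximal independent set. arXiv:1609.06156, version of 2019. Preliminary version in *Proc. SODA*, 2018.

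[Hås86] J. Håstad. Almost optimal lower bounds for small depth circuits. In *Proc. STOC*, pp. 6–20, 1986.

[Kel92] P. Kelsen. On the parallel complexity of computing a maximal independent set in a hypergraph. In *Proc. STOC*, pp. 339–350, 1992.

[KR90] R. M. Karp and V. Ramachandran. Parallel algorithms for shared-memory machines. In *Handbook of Theoretical Computer Science*, Vol. A, pp. 869–942, 1990.

[KUW88] R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, Vol. 36, pp. 225–253, 1988.

[MSW91] T. Motoki, T. Shinohara, and K. Wright. The correct definition of finite elasticity: corrigendum to identification of unions. In *Proc. COLT*, p. 375, 1991.

[NO08] H. N. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. In *Proc. FOCS*, pp. 327–336, 2008.

[Raz95] A. A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, pp. 344–386. Birkhäuser, 1995.

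[Shi82] T. Shinohara. Polynomial time inference of pattern languages and its applications. In *Proc. 7th IBM Symposium on Mathematical Foundations of Computer Science*, pp. 191–209, 1982.

[Wri89] K. Wright. Identification of unions of languages drawn from an identifiable class. In *Proc. COLT*, pp. 328–333, 1989.
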